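# Simpler Proofs for Public Announcement Operators: Monotonicity, Stabilization, and Extinction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator $U_\varphi$ updates a Kripke model by announcing $\varphi$, deleting states in PAL and arrows in BPAL. We give simpler, self-contained proofs of the three principal theorems of Yamada (2026b) on this operator, treating both logics at once. First, in the characterization of monotonicity over K, one counterexample replaces the separate converse arguments. Second, a Moore sentence attains every nonzero ordinal as a stabilization rank. With at least two agents, the witness is an S5 model on a triangle of ordinal pairs, which loses one row per announcement. Finally, over K and over S5, the equivalence of extinction and common unknowability follows from one argument and one filtration.

## 1 Introduction

A public announcement changes what agents know or believe. In *public announcement logic* (PAL; Plaza, 2007), it discards the states that falsify the announced formula. In *believed public announcement logic* (BPAL; Gerbrandy & Groeneveld, 1997; Ågotnes et al., 2018), it discards the arrows into those states. Yamada (2026b) studies the resulting operator $U_\varphi$ and singles out three results: his Theorems 19 (monotonicity), 24 (stabilization rank), and 28 (extinction). The last says that, over K and over S5, repeating $\varphi$ exhausts every model exactly when $\varphi$ cannot be both true and commonly believed.

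In this paper, we prove the three theorems in full, with the following simplifications.

- **Monotonicity (Theorem 6).** One preservation property implies all the operator conditions, and one counterexample refutes them all. The modal Łoś–Tarski theorem, which the original proof cites, is proved here.
- **Stabilization rank (Theorem 9).** The original S5 witness is a forest of decreasing ordinal sequences, with a formula that switches agents according to parity. We use the pairs $y\le x<\alpha$ and a Moore sentence about "$b$ knows that $a$ does not know $p$."
- **Extinction (Theorem 12).** The original proof treats K and S5 separately, uses a minimal filtration for one and its transitive closure for the other, and splits further between PAL and BPAL. We give one argument for all four settings. It needs only Lemmas 8 and 11, and can be read independently of the other two theorems.

Several ingredients come from earlier work. From Yamada (2026b) we take the description of orbits in Lemma 8, the ideas behind Theorem 9(1)–(3), the single-agent frame in Theorem 9(4), and the devices of a fresh letter and a fresh predecessor. The static equivalences in Theorem 12 are proved as in Yamada (2026a, 2026b). Holliday and Icard (2010) proved a single-agent S5 precursor of that theorem, and van Benthem (2007) studied limits of iterated announcements. Yamada (2027) continues the study of stabilization.

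The modal Łoś–Tarski theorem is classical (see Andréka et al., 1995). Our proof of it adapts the elimination of refinement quantifiers by Bozzelli et al. (2014). Transfinite dialogues of ignorance appear in Parikh (1992) and in the puzzles of Hamkins (2015), and our triangle is in that tradition. Filtration is standard (Blackburn et al., 2001, Section 2.3). On S5 models, the one we use is the familiar relation of agreement on boxed subformulas.

Section 2 fixes notation. Section 3 treats monotonicity, Section 4 treats stabilization and extinction, and Section 5 concludes.

## 2 Basic definitions

Fix a finite nonempty set $G$ of agents and countably many proposition letters.

**Definition 1 (Formulas and models).** The language $\mathcal L$ is built from proposition letters by $\neg$, $\land$, and $\Box_i$ for $i\in G$. A *model* $M=(W,\{R_i\}_{i\in G},V)$ is a nonempty Kripke model with the usual semantics. Updates may also produce the empty model. We write $[\![\varphi]\!]_M$ for the truth set of $\varphi$, and $M\models\varphi$ if this set is $W$.

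K is the class of all frames, and S5 is the class in which every $R_i$ is an equivalence relation. For $S\subseteq W$, the *submodel* $M{\restriction}S$ restricts the states, relations, and valuation to $S$. The *generated submodel* $M_w$ is the submodel on the states reachable from $w$, including $w$.

**Definition 2 (Announcement operators).** Put $M|S=(W,\{R_i\cap(W\times S)\}_{i\in G},V)$. Let $M[S]$ mean $M{\restriction}S$ in PAL and $M|S$ in BPAL, and define
$$U_\varphi(M)=M\bigl[\,[\![\varphi]\!]_M\,\bigr].$$
We abbreviate $M|[\![\varphi]\!]_M$ to $M|\varphi$. In PAL, $N\preceq M$ means that $N$ is a submodel of $M$. In BPAL, it means that $N$ arises from a submodel of $M$ by deleting zero or more arrows.

Thus $U_\bot(M)=M[\varnothing]$ is empty in PAL and has no arrows in BPAL.

The following terminology covers both logics. In PAL, an *item* of $M$ is a state, which is its own *head*. In BPAL, an item is a labelled arrow $uR_iv$, whose head is $v$. In either case, **$M[S]$ keeps exactly the items whose heads lie in $S$.**

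**Definition 3 (Announcement modalities).** The announcement language of either logic adds formulas $\langle\psi\rangle\varphi$, with
$$[\![\langle\psi\rangle\varphi]\!]_M=[\![\varphi]\!]_{U_\psi(M)}.$$
Put $[\psi]\varphi=\neg\langle\psi\rangle\neg\varphi$.

We use two standard facts.

- Every announcement formula is equivalent over K to a formula of $\mathcal L$ (van Ditmarsch et al., 2007; Ågotnes et al., 2018, Section 2).
- Suppose a map $f$ between models preserves the values of letters and sends the $i$-successors of each $x$ onto those of $f(x)$, for every $i$. Then $x$ and $f(x)$ satisfy the same formulas (Blackburn et al., 2001, Section 2.1).

In particular, restriction to a set closed under successors does not affect truth. Since $S$ is closed under successors in $M|S$, we have
$$M|S,w\models\varphi\iff M{\restriction}S,w\models\varphi\qquad(w\in S).\tag{L}$$

## 3 Algebraic properties

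In this section, validity is over K. The conditions below follow Yamada (2026b), who takes positive and negative monotonicity from Masuzawa and Hasebe (2011).

**Definition 4 (Preservation and monotonicity).**

- $U_\varphi$ is *monotone* if $N\preceq M$ implies $U_\varphi(N)\preceq U_\varphi(M)$.
- $\varphi$ is *deletion-monotone* (*deletion-antimonotone*) if its truth at a state survives deleting (adding) arrows.
- $\varphi$ is *preserved under submodels* (*extensions*) if its truth at $w\in S$ passes from $M$ to $M{\restriction}S$ (from $M{\restriction}S$ to $M$).
- A *simulation* from $M$ to $N$ is a relation $Z$ between states agreeing on all letters such that, if $xZy$, every $i$-successor of $x$ is related to some $i$-successor of $y$. A *refinement* from $M$ to $N$ is the converse of a simulation from $N$ to $M$. Preservation under either means that truth passes from $x$ to $y$ whenever $xZy$.
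- *Universal* (*existential*) formulas are built from literals by $\land$, $\lor$, and $\Box_i$ (respectively $\Diamond_i$).
- $\varphi$ is *monotone*, *positively monotone*, or *negatively monotone* if every validity $\psi\to\chi$ yields the validity, respectively, of
$$[\psi]\varphi\to[\chi]\varphi,\qquad[\chi]\varphi\to[\psi]\varphi,\qquad\langle\psi\rangle\varphi\to\langle\chi\rangle\varphi.$$

Let $T(M,w)$ be the unravelling of $M$ at $w$ with every successor repeated $\omega$ times. Its nodes are the finite paths from $w$, with each step tagged by a natural number. An $i$-arrow extends a path by one $R_i$-step, and a path has the valuation of its endpoint. So for each arrow $wR_iv$, the root has $\omega$ many $i$-children, each the root of a copy of $T(M,v)$. The endpoint map shows that the root and $w$ satisfy the same formulas.

A *pruning* is a submodel of this tree that contains the root and is closed under predecessors. We evaluate formulas in a pruning at its root.

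**Lemma 5.** *For each $\varphi\in\mathcal L$ there is an existential formula $\varphi^\exists$ such that $M,w\models\varphi^\exists$ iff some pruning of $T(M,w)$ satisfies $\varphi$.*

*Proof.* We use induction on modal depth. At depth zero, take the negation normal form of $\varphi$. Otherwise, $\varphi$ is equivalent to a finite disjunction of formulas
$$\pi\land\bigwedge_{i\in G}\Box_i\psi_i\land\bigwedge_{j<m}\Diamond_{i_j}\chi_j,$$
where $\pi$ is propositional in negation normal form and the $\psi_i,\chi_j$ have smaller depth. The pruning condition distributes over disjunction, so we may assume that $\varphi$ is one such formula. Put
$$\varphi^\exists=\pi\land\bigwedge_{j<m}\Diamond_{i_j}(\psi_{i_j}\land\chi_j)^\exists.$$

Suppose a pruning satisfies $\varphi$. Then $w$ satisfies $\pi$, and for each $j$ some retained $i_j$-child satisfies $\psi_{i_j}\land\chi_j$. The part rooted at that child is a pruning of a copy of some $T(M,v)$ with $wR_{i_j}v$. The induction hypothesis gives $M,w\models\varphi^\exists$.

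Conversely, suppose $M,w\models\varphi^\exists$. For each $j$, choose $v_j$ with $wR_{i_j}v_j$ and a pruning $P_j$ of $T(M,v_j)$ satisfying $\psi_{i_j}\land\chi_j$. Keep only the root and, for each $j$, the nodes of $P_j$ in the $j$-th copy for that arrow. These copies are disjoint, so the resulting pruning satisfies $\varphi$. ∎

**Theorem 6 (Monotonicity).** *Let $\varphi$ be a formula of the announcement language of PAL or BPAL. Over K, the eight conditions in each column are equivalent.*

| | A | B |
|---|---|---|
| (1) | $\varphi$ is deletion-monotone | $\varphi$ is deletion-antimonotone |
| (2) | $\varphi$ is preserved under submodels | $\varphi$ is preserved under extensions |
| (3) | $\varphi$ is preserved under refinements | $\varphi$ is preserved under simulations |
| (4) | $\varphi$ has a universal equivalent | $\varphi$ has an existential equivalent |
| (5) | $\varphi$ is positively monotone | $\varphi$ is negatively monotone |
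| (6) | $U_{\neg\varphi}$ is monotone | $U_\varphi$ is monotone |
| (7) | $U_{\varphi\land\psi}(M)\preceq U_\varphi(U_\psi(M))$ for all $\psi,M$ | $U_\varphi(U_\psi(M))\preceq U_{\varphi\land\psi}(M)$ for all $\psi,M$ |
| (8) | $\models\varphi\to[\psi]\varphi$ for all $\psi$ | $\models\langle\psi\rangle\varphi\to\varphi$ for all $\psi$ |

*Moreover, $\varphi$ is monotone in PAL iff it is valid, and monotone in BPAL iff it is negatively monotone.*

*Proof.* We may assume $\varphi\in\mathcal L$. Each comparison of updated models in (6) and (7) amounts to inclusion of items: in PAL both are submodels of one model, and in BPAL the required inclusion of domains is automatic. We begin with column B.

*(2)⇒(4)⇒(3).* Under (2), some pruning of $T(M,w)$ satisfies $\varphi$ iff the whole tree does. Hence $\varphi$ is equivalent to $\varphi^\exists$. Simulations preserve existential formulas, by induction on the formula.

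*(3) implies (1), (2), and (5)–(8).* If $N\preceq M$ in either sense, the identity on $N$ is a simulation into $M$. Therefore
$$[\![\varphi]\!]_N\subseteq[\![\varphi]\!]_M.$$
This gives (1), (2), and (6). Applied to $U_\psi(M)\preceq M$, it gives (7) and (8). Applied to $U_\psi(M)\preceq U_\chi(M)$, for valid $\psi\to\chi$, it gives (5).

*If (2) fails, so do (1) and (5)–(8).* Take $w\in S$ with $M{\restriction}S,w\models\varphi$ and $M,w\not\models\varphi$. Add to $M$ a new state outside $S$, with a single arrow to $w$. Then interpret a letter $p$ absent from $\varphi$ as $S$. Neither change affects the two truth values at $w$. By (L), both $M|S$ and $U_p(M)=M[S]$ satisfy $\varphi$ at $w$.

The model $M|S$ refutes (1). Since $w$ satisfies $\langle p\rangle\varphi$ but neither $\langle\top\rangle\varphi$ nor $\varphi$, conditions (5) and (8) fail. Finally, some item has head $w$. It survives in $U_\varphi(U_p(M))$, but in neither $U_\varphi(M)$ nor $U_{\varphi\land p}(M)$. This refutes (6) and (7).

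*Column A.* Each condition in A for $\varphi$ is equivalent to its neighbor in B for $\neg\varphi$. Except for (7), this is immediate by contraposition and duality. For (7), the items of $U_\psi(M)$ are partitioned between $U_\varphi(U_\psi(M))$ and $U_{\neg\varphi}(U_\psi(M))$. They are also partitioned between $U_{\varphi\land\psi}(M)$ and $U_{\neg\varphi\land\psi}(M)$. Taking complements reverses the inclusion.

*The last assertion.* In PAL, $[\bot]\varphi$ is valid, so monotonicity makes $[\top]\varphi$, and hence $\varphi$, valid. Conversely, if $\varphi$ is valid, so is every $[\chi]\varphi$. In BPAL, $[\psi]\varphi$ and $\langle\psi\rangle\varphi$ are equivalent. ∎

## 4 Dynamic properties

### 4.1 Stabilization

**Definition 7 (Iteration and rank).** Let $U_\varphi^0(M)=M$ and $U_\varphi^{\alpha+1}(M)=U_\varphi(U_\varphi^\alpha(M))$. At a limit stage, keep the items present at all earlier stages. The *stabilization rank* $\widehat\rho_\varphi(M)$ is the least $\alpha$ with $U_\varphi^{\alpha+1}(M)=U_\varphi^\alpha(M)$. Superscripts $P$ and $B$ indicate PAL and BPAL.

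Given $M$ and $\varphi\in\mathcal L$, define
$$S_0=W,\qquad S_{\alpha+1}=[\![\varphi]\!]_{M\restriction S_\alpha},\qquad S_\lambda=\bigcap_{\alpha<\lambda}S_\alpha\quad(\lambda\text{ a limit}).$$
These sets decrease, so they are eventually constant. If $W$ is finite, this happens by stage $|W|$.

**Lemma 8.** *In both logics, $U_\varphi^\alpha(M)=M[S_\alpha]$ for every ordinal $\alpha$.*

*Proof.* An item survives in $U_\varphi(M[S_\alpha])$ iff its head lies in $S_\alpha$ and satisfies $\varphi$ in $M[S_\alpha]$. By (L), this means that its head lies in $S_{\alpha+1}$. At limits, both sides are given by intersection. ∎

**Theorem 9 (Stabilization rank).** *In (1)–(3), let $\varphi\in\mathcal L$ and let $M$ be any model.*

1. *$\widehat\rho^B_\varphi(M)\le\widehat\rho^P_\varphi(M)\le\widehat\rho^B_\varphi(M)+1$. The two ranks coincide if every state has an incoming arrow.*
2. *If $M$ is finite, both ranks are at most $|W|$.*
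3. *If every state has finitely many successors, both ranks are at most $\omega$.*
4. *There is a Moore sentence $\varphi=\chi\land\neg\Box_a\chi$ in $\mathcal L$ such that every ordinal $\alpha>0$ equals $\widehat\rho^P_\varphi(M_\alpha)=\widehat\rho^B_\varphi(M_\alpha)$ for some model $M_\alpha$. If $|G|\ge2$, all the $M_\alpha$ can be S5 models.*

*Proof.* *(1).* By Lemma 8, PAL is stable at $\beta$ iff $S_\beta\setminus S_{\beta+1}$ is empty, and BPAL is stable iff this set contains no arrow target. This gives the first inequality and the case of equality.

Now suppose $M|S_\beta=M|S_{\beta+1}$. By (L), each state of $S_{\beta+1}$ satisfies $\varphi$ in this model, and hence in $M{\restriction}S_{\beta+1}$. So $S_{\beta+2}=S_{\beta+1}$.

*(2).* The sets $S_n$ are constant from stage $|W|$.

*(3).* For each $w\in S_\omega$ and $\psi\in\mathcal L$, the models $M{\restriction}S_n$ and $M{\restriction}S_\omega$ agree on $\psi$ at $w$ for all large $n$. This follows by induction on $\psi$: in the box case, each of the finitely many successors either eventually disappears or lies in $S_\omega$, where the induction hypothesis applies. Since $\varphi$ holds at $w$ in every $M{\restriction}S_n$, we get $S_{\omega+1}=S_\omega$.

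*(4), at least two agents.* Choose distinct agents $a,b$ and put
$$\chi=\Box_b\Diamond_a\neg p,\qquad W=\{(x,y):y\le x<\alpha\}.$$
Let $R_a$ be equality of first coordinates and $R_b$ equality of second coordinates. Give the other agents the identity relation, and make $p$ true exactly on the diagonal. This is an S5 model (Figure 1).

$$\begin{array}{c|cccc}
y=3&&&&p\\
y=2&&&p&\neg p\\
y=1&&p&\neg p&\neg p\\
y=0&p&\neg p&\neg p&\neg p\\ \hline
&x=0&x=1&x=2&x=3
\end{array}$$

*Figure 1. The model $M_4$. Columns are $a$-classes and rows are $b$-classes.*

Suppose that exactly the rows $y\ge\beta$ remain, with $\beta<\alpha$. Then $\Diamond_a\neg p$ fails only at $(\beta,\beta)$, so $\chi$ fails exactly on the bottom row $y=\beta$. Every column meets that row, so $\neg\Box_a\chi$ holds everywhere. The announcement therefore removes just the bottom row.

By induction, taking intersections at limits, $S_\beta=\{(x,y)\in W:y\ge\beta\}$ for $\beta\le\alpha$. The PAL rank is $\alpha$, and so is the BPAL rank by (1).

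*(4), one agent $a$.* Put $\chi=p\land\Diamond_ap$ and $W=\alpha\cup\{z\}$, with $z$ new. Each ordinal satisfies $p$ and sees exactly the smaller ordinals. The state $z$ falsifies $p$ and sees every state, including itself.

Among the remaining ordinals, $\chi$ fails only at the least one, and all the others see it. The state $z$ disappears at the first step. So $S_\beta=\{\gamma:\beta\le\gamma<\alpha\}$ for $0<\beta\le\alpha$. Every state has an incoming arrow, so both ranks are $\alpha$. ∎

### 4.2 Extinction

Write $M,w\models C_G\varphi$ if $\varphi$ holds at the end of every path of positive length from $w$.

**Definition 10 (Yamada, 2026b).** Relative to a class of frames, $\varphi$ is:

- *commonly unknowable* if $\varphi\land C_G\varphi$ is unsatisfiable;
- *commonly unbelievable* if $C_G\varphi$ is unsatisfiable;
- *always informative when true* if $(M|\varphi)_w\ne M_w$ whenever $M,w\models\varphi$;
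- *always informative* if $(M|\varphi)_w\ne M_w$ for all $M,w$.

When $\varphi$ holds at $w$, the PAL and BPAL updates generate the same submodel at $w$. The third notion can therefore be read in either logic.

The next lemma uses one construction for K and S5. The successors of a type depend only on its boxed formulas, which makes a transitive closure unnecessary.

**Lemma 11.** *If $\varphi\in\mathcal L$ and $M\models\varphi$, there is a finite model $N\models\varphi$, which is S5 if $M$ is.*

*Proof.* Let $t(w)$ be the set of subformulas of $\varphi$ true at $w$. For such a set $s$, let $s_i$ consist of its members of the form $\Box_i\psi$. The states of $N$ are the finitely many sets $t(w)$. A letter is true at $s$ iff it belongs to $s$, and the relations are
$$s\,Q_i\,s'\iff\text{some arrow }uR_iv\text{ has }t(u)_i=s_i\text{ and }t(v)=s'.$$

We check by induction that a subformula is true at $s=t(w)$ iff it belongs to $s$. Only boxes need attention. If $\Box_i\psi\in s$ and $uR_iv$ witnesses $sQ_is'$, then $u$ satisfies $\Box_i\psi$, so $\psi\in s'$. If $\Box_i\psi\notin s$, choose $v$ with $wR_iv$ and $\psi\notin t(v)$; then $sQ_it(v)$. Hence $N\models\varphi$.

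If $M$ is S5, then $sQ_is'$ iff $s_i=s'_i$. From left to right, $R_i$-related states agree on all $\Box_i$-formulas. From right to left, use the loop at any state of type $s'$. So $Q_i$ is an equivalence relation. ∎

**Theorem 12 (Extinction under iterated announcements).** *Let $\varphi\in\mathcal L$. In either PAL or BPAL, consider the following conditions, with models and validity restricted to a given class of frames.*

1. *Every finite model $M$ has $U_\varphi^n(M)=U_\bot(M)$ for some $n<\omega$.*
2. *Every model $M$ has $U_\varphi^\alpha(M)=U_\bot(M)$ for some ordinal $\alpha$.*
3. *$U_\varphi(N)=N$ implies $N=U_\bot(N)$.*
4. *$\varphi$ is commonly unknowable.*
5. *$\varphi$ is always informative when true.*
6. *$\models C_G\varphi\to\neg\varphi$.*
7. *$\models\varphi\leftrightarrow(\varphi\land\neg C_G\varphi)$.*
8. *$\varphi$ is commonly unbelievable.*
9. *$\varphi$ is always informative.*

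*Over K, (1)–(7) are equivalent. Over any class of serial frames, (4)–(9) are equivalent. Over S5, all nine are equivalent.*

*Proof.* We first show that (1)–(4) are equivalent when the class is K or S5. Both classes are closed under nonempty submodels.

*(4)⇒(1),(2).* Given $M$, choose $\alpha$ with $S_{\alpha+1}=S_\alpha$, taking $\alpha$ finite if $M$ is finite. Then $\varphi$ holds throughout $M{\restriction}S_\alpha$, and so does $\varphi\land C_G\varphi$. By (4), $S_\alpha=\varnothing$. Lemma 8 gives $U_\varphi^\alpha(M)=U_\bot(M)$.

*(2)⇒(3).* The orbit of a fixed point is constant.

*If (4) fails, so do (1) and (3).* Suppose $M,w\models\varphi\land C_G\varphi$. Then $M_w\models\varphi$, so Lemma 11 gives a finite $N\models\varphi$ in the class. If $N$ has an item, it is a finite fixed point different from $U_\bot(N)$, which refutes (1) and (3).

Otherwise, we are in BPAL and $N$ has no arrows, so the class is K. Add a new state with one arrow into $N$. Its head still satisfies $\varphi$, so the enlarged model is such a fixed point.

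*(4)–(7) and (8)⇔(9), over any class.* Conditions (4), (6), and (7) are propositional restatements of $\models\varphi\to\neg C_G\varphi$. The arrow targets in $M_w$ are exactly the ends of paths of positive length from $w$. Hence
$$(M|\varphi)_w=M_w\iff M,w\models C_G\varphi.$$
This gives (4)⇔(5) and (8)⇔(9).

*(4)⇔(8), over serial frames.* Clearly (8) implies (4). Conversely, a state satisfying $C_G\varphi$ has a successor, and that successor satisfies $\varphi\land C_G\varphi$. Since S5 frames are serial, all three assertions follow. ∎

Every Moore sentence $\varphi=\chi\land\neg\Box_a\chi$ satisfies (6), because wherever it holds, some successor falsifies $\chi$. The formulas of Theorem 9(4) are therefore always informative when true. This also recovers Yamada's observation that such formulas can have unbounded stabilization ranks.

## 5 Conclusion

We reproved the monotonicity, stabilization rank, and extinction theorems with PAL and BPAL treated together. Beyond the shared description of updates, the simplifications come from a single counterexample, a triangle of ordinal pairs, and a single filtration.

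The proof of Theorem 12 also locates a limit of the extinction result: (4)⇒(2) uses closure under submodels, which KD45 lacks. For example, let every agent have just the arrows $x\to y$ and $y\to y$, and make $p$ true only at $x$. The formula $p\land\Box_a\neg p$ is commonly unknowable on serial frames, yet $x$ survives all its PAL announcements in this KD45 model. A characterization of extinction over KD45 would thus need a different condition.
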